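# The Shape of Noninferior Sets Under Convex Vector-Valued Criteria in the Plane

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

In 1967 Kuhn [1] observed that when the criteria are the Euclidean distances to finitely many sites, the noninferior (efficient, Pareto optimal) points fill the convex hull of the sites. For other convex criteria the noninferior set need not be convex. In the same year, Da Cunha and Polak [2] proved that, for a regular convex problem, it lies between the set of minimizers of the positively weighted sums of the criteria and the closure of that set. Later work established its connectedness (see Peleg [3], Warburton [4]), gave conditions under which it is a curved simplex (see Hamada et al. [5]), and described it for constrained quadratic problems (see Auger et al. [6]).

These results pass from the criteria to the set. We ask the converse question, which does not appear to have been considered: *which figures are the noninferior sets of convex problems?* The question concerns the figure itself, as it lies in the space of alternatives, and not its topological type.

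We show that in the plane the answer is visibility from far away.

- A finite union of points, segments and triangles is such a set if and only if it is connected and every point outside it is the vertex of an infinite wedge, of a fixed angle, which misses it.
- A region bounded by a smooth simple closed curve is such a set if and only if from every boundary point there issues a ray which does not meet the region again. The criteria can then be taken smooth and strongly convex.
- An arbitrary nonempty compact set can be approximated from outside by such sets if and only if it is connected and its complement is a union of rays.

The number of criteria is finite but depends on the figure. We determine its least value for plane polygonal trees and regular problems. In higher dimensions, where visibility is not sufficient, we settle the case of polygonal arcs under strictly convex criteria.

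The closest earlier work is that of Ward [7] and of Malivert and Boissard [8], who recover the weakly noninferior set from subproblems by adjoining the points which their solutions surround. The necessity of the ray condition belongs to that circle of ideas. Our contribution is the sufficiency, together with the exact form of the condition. Polygons visible from outside were studied, for another purpose, by Toussaint and Avis [9]. Building a convex function over a nested family of convex sets by means of rapidly increasing weights is a familiar device (see Kannai [10], Bolte and Pauwels [11]). Here the difficulty is to give many such functions a common direction of descent at every point outside the figure.

## I. NECESSARY CONDITIONS FOR A NONINFERIOR SET

Let $A$ be a closed convex subset of $E^n$, and let $f:E^n\to E^p$ have convex components $f^1,\dots,f^p$. Inequalities between vectors are understood componentwise.

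**1. Convex Problem.** Find the set $L$ of all $x\in A$ such that $z\in A$ and $f(z)\le f(x)$ together imply $f(z)=f(x)$.

We call $L$ the *noninferior set*. The problem is *regular* if $f$ is one-to-one on $L$. This agrees with the definition in [2], since the points of $L$ which share a value of $f$ form a convex set. A function $g$ is *strongly convex* if $g(z)-\delta|z|^2$ is convex for some $\delta>0$. If all the criteria are strongly convex, the problem is regular and $L$ is bounded.

**2. Definition.** *Let $K$ be compact. A direction (unit vector) $d$ is free at $z$ if $z+td\notin K$ for all $t>0$. For $0<\epsilon<\pi/2$, it is $\epsilon$-free at $z$ if every direction making an angle of at most $\epsilon$ with $d$ is free at $z$.*

**3. Remark.** If $z\notin K$, the directions free at $z$ form an open set, so each of them is $\epsilon$-free for some $\epsilon$. The corresponding closed wedge is at a positive distance from $K$. Hence a direction which is $\epsilon$-free at $z\notin K$ remains so when $z$ is slightly moved and $K$ is slightly enlarged.

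The first lemma is well known (compare [4]).

**4. Lemma.** *Suppose that $L$ is nonempty and bounded. Then*

(i) *for every $z\in A$ there is an $x\in L$ with $f(x)\le f(z)$;*

(ii) *the set $L$, and every set $L\cap\{f^i\le c\}$, is connected.*

**Proof.** Let $A(b)=\{z\in A\mid f(z)\le b\}$. The nonempty sets $A(b)$ have a common recession cone ([12], Theorem 8.7 and Corollary 8.3.3). For $x\in L$ the set $A(f(x))$ lies in $L$. Hence every $A(b)$ is compact. Minimizing $\sum f^i$ over $A(f(z))$ gives (i).

It also follows that the convex set $Y=\{b\mid A(b)\ne\emptyset\}$ is closed. Its noninferior points form the set $f(L)$. By Peleg's theorem [3], the set of noninferior points of a closed convex subset of $E^p$, when nonempty, is contractible. Now $f$ is a proper, hence closed, map on $A$, and $L$ is the full inverse image of $f(L)$ in $A$. Thus $f:L\to f(L)$ is a closed map with convex fibers onto a connected set, and $L$ is connected.

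Finally, $L\cap\{f^i\le c\}$ is the noninferior set for the constraint set $A\cap\{f^i\le c\}$, so the same argument applies to it. Q.E.D.

**5. Lemma.** *Suppose that $L$ is nonempty. To each $z\notin L$ one can assign a direction $d(z)$ so that*

(i) *$z+td(z)\notin L$ for all $t\ge0$;*

(ii) *if $z_k\notin L$, $z_k\to x\in L$ and $d(z_k)\to d$, then $\{t\ge0\mid x+td\in L\}$ is an interval.*

**Proof.** If $z\notin A$, let $d(z)$ point away from the nearest point of $A$. If $z\in A$, choose $y\in A$ with $f(y)\le f(z)$ and $f(y)\ne f(z)$, and let $d(z)$ point away from $y$. In the first case the ray misses $A$. In the second, convexity makes every $f^i$ nondecreasing along the ray, so that all its points are inferior to $y$. This proves (i).

In (ii), if infinitely many $z_k$ lie outside $A$, then $d$ is an outer normal to $A$ at $x$, and the set in question is $\{0\}$. Otherwise, passing to the limit, every $f^i$ is nondecreasing along the ray from $x$. If $x+td\in L$, it follows that $f$ is constant on the segment $[x,x+td]\subset A$, which therefore lies in $L$. Q.E.D.

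**6. Definition.** *A cell is a point, a closed segment or a closed triangle in $E^2$. A polyhedron is a nonempty finite union of cells. A compact set $K\subset E^2$ is accessible if every $z\notin K$ has a free direction. It is uniformly accessible if there is an $\epsilon>0$ such that every $z\notin K$ has an $\epsilon$-free direction.*

**7. Theorem.** *If a polyhedron $K$ is the noninferior set of a convex problem in $E^2$, then $K$ is connected and uniformly accessible.*

**Proof.** By lemmas (4) and (5), $K$ is connected and accessible. Suppose that it is not uniformly accessible. Then there are points $z_k\notin K$ at which the greatest length of an arc of free directions tends to zero. For large $k$ they lie in $\operatorname{co}K$, the convex hull of $K$. Passing to a subsequence, let $z_k\to x$ and $d(z_k)\to d$. By remark (3), $x\in K$.

Consider the maximal open arc of directions free at $z_k$ which contains $d(z_k)$. Each of its endpoints is an extreme direction in which some cell of $K$ is seen from $z_k$, and so points to a vertex of that cell. Passing to a further subsequence, we may assume that these two vertices, $a$ and $b$, do not depend on $k$.

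The directions from $z_k$ to $a$ and to $b$ both tend to $d$. Hence $a$ and $b$ lie on the closed ray from $x$ in the direction $d$, and lemma (5)(ii) gives $[a,b]\subset K$. But for large $k$ the arc is shorter than $\pi$, so the ray from $z_k$ in the direction $d(z_k)$ crosses $[a,b]$. This contradicts lemma (5)(i). Q.E.D.

## II. CONSTRUCTION OF CRITERIA WITH COMMON DIRECTIONS OF DESCENT

To reverse theorem (7), we need convex functions whose minima lie at prescribed places in $K$, and all of which increase in the same directions outside $K$. The construction rests on the following property of the plane.

**8. Lemma.** *Let $S\subset E^2$ be connected. A ray which starts outside $\operatorname{co}S$ and meets $\operatorname{co}S$ also meets $S$.*

**Proof.** The line carrying the ray meets $\operatorname{co}S$ in an interval which omits the origin of the ray, and which therefore lies on the ray. If the ray missed $S$, so would the line. Then $S$, and with it $\operatorname{co}S$, would lie strictly on one side of the line. Q.E.D.

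For the rest of this section, $K$ is a connected polyhedron, not necessarily accessible, and $0<\epsilon<\pi/2$. For $z\notin\operatorname{co}K$, let $\nu(z)$ be the gradient at $z$ of the distance to $\operatorname{co}K$.

**9. Definition.** *A direction $d$ is $\epsilon$-outward at $z\notin K$ if either $z\in\operatorname{co}K$ and $d$ is $\epsilon$-free at $z$, or $z\notin\operatorname{co}K$ and $\langle\nu(z),d\rangle\ge\sin\epsilon$.*

**10. Lemma.** *If $z\notin\operatorname{co}K$, then $\nu(z)$ is $\epsilon$-outward throughout a neighborhood of $z$. If $z\in\operatorname{co}K\setminus K$ and $d$ is $\epsilon$-free at $z$, then $d$ is $\epsilon$-outward throughout a neighborhood of $z$, and $z-td\in\operatorname{co}K$ for small $t>0$.*

**Proof.** The first assertion follows from the continuity of $\nu$. The second follows from remark (3) when $z$ is interior to $\operatorname{co}K$.

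Otherwise $z$ lies strictly inside a side of the polygon $\operatorname{co}K$, and the ends of this side belong to $K$. (The polygon has interior points, since a connected subset of a line is convex.) Neither direction along the side is free, so all directions within $\epsilon$ of $d$ point into one open half-plane bounded by its line. If this were the half-plane on the side of $\operatorname{co}K$, the ray from $z-td$ in the direction $d$ would contradict lemma (8). Hence $\langle\nu,d\rangle>\sin\epsilon$, where $\nu$ is the outer normal of the side. Since $\nu(z')=\nu$ for all $z'\notin\operatorname{co}K$ near $z$, this and remark (3) complete the proof. Q.E.D.

**11. Theorem.** *For every cell $\sigma\subset K$ there is a nonnegative convex Lipschitz function $G_\sigma$ on $E^2$ which is piecewise linear on $\operatorname{co}K$, vanishes exactly on $\sigma$, and satisfies*

**12.** $\qquad\langle\nabla G_\sigma(z),d\rangle\ge1$

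*for almost every $z\notin K$ and every direction $d$ which is $\epsilon$-outward at $z$.*

**Proof.** In the appendix we construct connected sets $\sigma=S_0\subset S_1\subset\dots\subset S_m\subset K$, whose convex hulls $C_j$ are (possibly degenerate) polygons with $C_m=\operatorname{co}K$. We also construct nonnegative, piecewise linear convex functions $h_1,\dots,h_m$ on $E^2$ with the following properties.

(a) $h_j=0$ on $C_{j-1}$, and $h_j>0$ on $C_j\setminus C_{j-1}$.

(b) The set $C_j\setminus C_{j-1}$ is covered by a segment and at most two triangles $uvb$. In each triangle, $[u,v]\subset K$, $[u,b]\subset C_{j-1}$, and the angle at $b$ is at most $\epsilon/2$. On each triangle $h_j$ is affine, with a gradient of length at least $1$.

Let $z\notin K$ be interior to one of these triangles, and let $d$ be $\epsilon$-free at $z$. Since $h_j(z)>0$, we have $z\notin C_{j-1}$. By lemma (8), a ray from $z$ which meets $[u,b]$ also meets $S_{j-1}\subset K$. A ray which meets $[u,v]$ meets $K$ as well. Therefore every free ray from $z$ leaves the triangle through the side $[b,v]$.

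Measure angles from the direction $b-u$, in the sense which puts $\nabla h_j(z)$ at the angle $\pi/2$. Then $b-z$ has an angle in $(-\epsilon/2,0)$, and $v-z$ has an angle in $(0,\pi)$. Thus all free directions have angles in $(-\epsilon/2,\pi)$, and the angle of $d$ lies in $(\epsilon/2,\pi-\epsilon)$. Consequently

**13.** $\qquad\langle\nabla h_j(z),d\rangle\ge c,\qquad\text{where } c=\sin(\epsilon/2).$

Put $C_{m+1}=E^2$, and let $h_{m+1}$ be the distance to $\operatorname{co}K$. By definition (9), inequality (13) also holds for $j=m+1$ when $z\notin C_m$ and $d$ is $\epsilon$-outward at $z$. Let $k_j$ be a Lipschitz constant for $h_j$, and define recursively

**14.** $\displaystyle\qquad N_j=\frac1c\Big(1+\sum_{i<j}N_ik_i\Big),\qquad G_\sigma=\sum_{j=1}^{m+1}N_jh_j .$

By (a), $G_\sigma$ vanishes exactly on $\sigma$. Almost every $z\notin K$ is a point of differentiability of all the $h_i$, lies in the interior of $C_j\setminus C_{j-1}$ for some $j$, and, if $j\le m$, is interior to one of the triangles in (b). Near such a point the $h_i$ with $i>j$ vanish. Hence, for every $\epsilon$-outward $d$,
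$$\langle\nabla G_\sigma(z),d\rangle\ge N_jc-\sum_{i<j}N_ik_i=1 .$$
Q.E.D.

The directions appearing in (12) do not depend on $\sigma$. We shall also use the elementary fact that if a convex function satisfies $\langle\nabla g,d\rangle\ge c$ almost everywhere in a disc, then it increases at a rate of at least $c$ along every segment of direction $d$ in that disc.

## III. APPLICATIONS TO SETS IN THE PLANE

**15. Theorem.** *For a polyhedron $K\subset E^2$, the following are equivalent.*

(i) *$K$ is the noninferior set of a convex problem.*

(ii) *$K$ is connected and uniformly accessible.*

(iii) *$K$ is the noninferior set of a problem with $A=E^2$ and strongly convex criteria.*

(iv) *$K$ is the noninferior set of a regular problem with $A=\operatorname{co}K$ and convex criteria which are piecewise linear on $A$.*

**Proof.** Each of (iii) and (iv) implies (i), and (i) implies (ii) by theorem (7). Assume (ii), with the constant $\epsilon$. Write $K$ as a finite union of cells $\sigma$, and choose $0<\delta<1$ with $2\delta\operatorname{diam}K<1$. For each $\sigma$ and each vertex $a$ of $\sigma$, take the criterion

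**16.** $\qquad f_{\sigma,a}(z)=G_\sigma(z)+\delta|z-a|^2 .$

Let $x\in\sigma$, and write $x=\sum\theta_aa$ as a convex combination of the vertices. Then $\sum\theta_af_{\sigma,a}(z)$ differs by a constant from $G_\sigma(z)+\delta|z-x|^2$, whose only minimizer is $x$. Hence $x\in L$.

Let $z\notin K$, and take the direction $d$ supplied by lemma (10). For every vertex $a$ we have $2\delta\langle z-a,d\rangle>-1$. This follows from the choice of $\delta$ if $z\in\operatorname{co}K$, and from $d=\nu(z)$ otherwise. By (12), all the criteria increase strictly in the direction $d$ near $z$. Thus $z$ is inferior to $z-td$ for small $t>0$. This proves (iii).

For (iv), take instead the four criteria $G_\sigma(z)\pm\delta z^1$, $G_\sigma(z)\pm\delta z^2$ for each $\sigma$. If $x\in\sigma$ and $f(z)\le f(x)$, adding the corresponding inequalities gives $G_\sigma(z)=0$, and then $z=x$. Hence $K\subset L$, and $f$ is one-to-one on $K$. A point $z\in\operatorname{co}K\setminus K$ is again inferior to $z-td$, which is feasible by lemma (10). Q.E.D.

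For a compact set $K\subset E^2$, let $K^*$ be the union of $K$ and the set of points which have no free direction. Clearly $K^*\subset\operatorname{co}K$. By lemma (5)(i), every noninferior set which contains $K$ contains $K^*$. When $K$ is connected, no further point is forced.

**17. Theorem.** *Let $K\subset E^2$ be nonempty, compact and connected, and let $U\supset K^*$ be open. Then there is a problem with $A=E^2$ and strongly convex $C^\infty$ criteria for which $K^*\subset L\subset U$.*

**Proof.** Shrinking $U$, we may assume that it lies in the interior of a closed disc $B$. Every point of the compact set $Z=B\setminus U$ has a free direction. Cover $K$ by the interiors of finitely many small triangles $\sigma$, each of which meets $K$. Their union $K'$ is a connected polyhedron. By remark (3) and the compactness of $Z$, if the triangles are small enough, then $Z$ misses $K'$, and there is an $\epsilon$ such that every point of $Z$ has an $\epsilon$-free direction relative to $K'$.

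Form the criteria (16) for $K'$, and replace each $G_\sigma$ by its convolution with a nonnegative smooth kernel of integral one, supported in a disc of radius $r$ about the origin. The new criteria are smooth and strongly convex.

For small $r$, every $x\in K$ is at a distance greater than $r$ from the complement of some $\sigma$. The smoothed $G_\sigma$ vanishes at $x$, and $x\in L$ as in the preceding proof. Hence $K^*\subset L$.

That proof also shows that each point of $Z$ is the center of a disc in which all the unsmoothed criteria increase at a positive rate in a common direction. Finitely many of the concentric discs of half the radius cover $Z$. For small $r$, the smoothed criteria have the same property in these smaller discs. Hence $L$ misses $Z$, which contains the boundary of $B$. Since $L$ is connected and contains $K$, we have $L\subset U$. Q.E.D.

**18. Corollary.** *A nonempty compact set $K\subset E^2$ is connected and accessible if and only if, for every open $U\supset K$, some convex problem has $K\subset L\subset U$.*

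**Proof.** If $K$ is accessible, then $K^*=K$ and theorem (17) applies. Conversely, if $K$ is disconnected, choose for $U$ a union of two disjoint bounded open sets, each meeting $K$. Then lemma (4) excludes $K\subset L\subset U$. If $z\in K^*\setminus K$, choose $U$ omitting $z$, and lemma (5) excludes it. Q.E.D.

**19. Example.** Let $K$ be the polygonal arc with the successive vertices
$$(1,0),\quad(0,0),\quad(0,-1),\quad(2,-1),\quad(2,-\tau),\qquad 0\le\tau<1 .$$
From an interior point of $\operatorname{co}K$, the free rays are those passing between the two ends of $K$. If $\tau>0$, the segment joining the ends is a whole side of $\operatorname{co}K$, and the angle which it subtends is bounded away from zero. Thus $K$ is a noninferior set.

If $\tau=0$, the arc is still accessible, but the angle subtended at $(1/2,-t)$ tends to zero with $t$. Thus $K$ is not a noninferior set. In particular, approximation cannot be replaced by equality in corollary (18).

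We now turn to *smooth discs*, by which we mean compact regions $K$ bounded by a $C^\infty$ embedded closed curve $\Gamma$.

**20. Lemma.** *Let $K$ be a smooth disc. Suppose that from each $x\in\Gamma$ there issues a ray whose intersection with $K$ is a segment $[x,x']\subset\Gamma$, where $x'=x$ is permitted. Then there are an $\epsilon>0$ and a $C^\infty$ field of directions $d(x)$ on $\Gamma$ such that $d(x)$ is transversal to $\Gamma$ and $\epsilon$-free at $x$.*

**Proof.** Let $D(x)$ be the set of free directions at $x$ which are transversal to $\Gamma$. We first show that it is nonempty. This is clear if the given ray is transversal.

If the ray is tangent, take it as the positive horizontal axis, with $x'=(\xi,0)$ and with the outer normal at $x$ pointing upward. In a thin rectangle $[-\tau,\xi+\tau]\times[-\tau,\tau]$, the set $K$ is the region below the graph of a function. This function is zero on $[0,\xi]$ and negative on $(\xi,\xi+\tau]$. A ray from $x$ of small positive slope therefore meets $K$ within the rectangle only at $x$. It misses $K$ afterwards by remark (3), applied at $(\xi+\tau,0)$.

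Next, the set of pairs $(x,d)$ with $d\in D(x)$ is open. Indeed, for pairs near a given one, transversality keeps an initial piece of the open ray, of fixed length, outside $K$, and remark (3) applies to the remainder.

Finally, two distinct directions of $D(x)$ span a wedge on the outer side of the tangent line. The connected set $K\setminus\{x\}$ misses the boundary of this wedge and has points outside it, so it misses the wedge. Thus $D(x)$ is closed under normalized convex combinations. A partition of unity now yields a smooth field $d(x)\in D(x)$, and openness and the compactness of $\Gamma$ yield $\epsilon$. Q.E.D.

**21. Theorem.** *For a smooth disc $K$, the following are equivalent.*

(i) *$K$ is the noninferior set of a convex problem.*

(ii) *Every point of $\Gamma$ has a free direction.*

(iii) *$K$ is the noninferior set of a problem with $A=E^2$ and strongly convex $C^\infty$ criteria.*

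**Proof.** Assume (i), and approach $x\in\Gamma$ by points outside $K$. Lemma (5) gives a ray from $x$ which meets $K$ in a segment $[x,x']$. Being a limit of rays which miss $K$, it contains no interior point of $K$. Hence lemma (20) applies and gives (ii). Since (iii) implies (i), it remains to deduce (iii) from (ii).

Take the field $d(x)$ and the number $\epsilon$ of lemma (20). Choose $\rho,r>0$ so that all the closed discs of center $x-\rho d(x)$ and radius $r$, for $x\in\Gamma$, lie in the interior of $K$. Let $Q$ be their union, which is compact. Decrease $\epsilon$ so that $\sin\epsilon\le r/(2\rho)$.

Fix $y\in\Gamma$. We shall construct two smooth, strongly convex functions $f_y^\pm$ satisfying

**22.** $\qquad\langle\nabla f_y^\pm(x),d(x)\rangle\ge0\qquad\text{for all }x\in\Gamma,$

such that each point of $\Gamma$ near $y$ minimizes some convex combination of them.

(a) Choose a connected polyhedron $K_y\subset K$ which contains $Q$ and meets $\Gamma$ exactly at $y$. Let $G$ be the function of theorem (11) for $K_y$ and $\sigma=\{y\}$.

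For $x\in\Gamma\setminus\{y\}$, the direction $d(x)$ is $\epsilon$-outward relative to $K_y$ at every $z$ near $x$. For $z\in\operatorname{co}K_y$ this follows from remark (3). For $z\notin\operatorname{co}K_y$ with $|z-x|\le r/2$, the point $x-\rho d(x)+r\nu(z)$ lies in $Q$, so that
$$0\le\langle\nu(z),\,z-x+\rho d(x)-r\nu(z)\rangle\le\rho\langle\nu(z),d(x)\rangle-r/2 ,$$
as required. The size of the neighborhood of $x$ can be taken uniform on compact subsets of $\Gamma\setminus\{y\}$.

(b) Parametrize $\Gamma$ by arc length, with $x(0)=y$. The formula $z=x(s)+t\,d(x(s))$ defines smooth coordinates $(s,t)$ near $y$. As a function of $z$, the expression $s^2+t^2$ is a positive definite quadratic form in $z-y$ plus a remainder of third order. Multiplying the remainder by a cutoff function on a sufficiently small scale, we obtain a smooth, strongly convex function $g$ on $E^2$. Let $\psi$ be a smooth function of compact support which equals $s$ near $y$.

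Fix an open disc $V$ about $y$ on which $g=s^2+t^2$ and $\psi=s$, and in which $\Gamma$ is given by $t=0$. At each $x\in\Gamma\cap V$, the derivatives of $g$ and $\psi$ in the direction $d(x)$ vanish.

(c) Choose $\eta>0$ with $G>3\eta$ on $\Gamma\setminus V$, and an open disc $V'\subset V$ about $y$ on which $G<\eta$. Convolving $G$ with a kernel of sufficiently small support, we obtain a smooth convex $\tilde G$ with $|\tilde G-G|<\eta$. By (a) and (12), it may also be assumed to satisfy $\langle\nabla\tilde G(x),d(x)\rangle\ge1$ on $\Gamma\setminus V'$.

Let $\chi$ be a smooth convex function which vanishes on $(-\infty,2\eta]$ and has positive derivative on $(2\eta,\infty)$. Then $H=\chi(\tilde G)$ is smooth and convex, and it vanishes on $V'$. Its derivative in the direction $d(x)$ is nonnegative on $\Gamma$ and positive on the compact set $\Gamma\setminus V$.

(d) Choose $a>0$ so small that $g\pm2a\psi$ are strongly convex and $x(s)\in V'$ for $|s|\le a$. Put
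$$f_y^\pm=g\pm2a\psi+NH .$$
By (b) and (c), inequality (22) holds for large $N$. For $|b|\le a$, the function $g-2b\psi+NH$ is a convex combination of $f_y^+$ and $f_y^-$. Near $x(b)$ it equals $(s-b)^2+t^2-b^2$, so $x(b)$ is its only minimizer. This completes the construction.

Finitely many of the open arcs $|s|<a$ cover $\Gamma$. Take all the corresponding functions $f_y^\pm$ as criteria. Then $\Gamma\subset L$, and so $K\subset L$ by lemma (5)(i). By (22) and strict convexity, every point $x+td(x)$ with $x\in\Gamma$ and $t>0$ is inferior to $x$. These points cover an outer collar of $\Gamma$. Since $L$ is connected, $L=K$. Q.E.D.

## IV. APPLICATIONS TO TREES AND ARCS

A *polygonal tree* is a connected finite union of nondegenerate segments which contains no simple closed curve. For trees we can count the criteria exactly.

**23. Lemma.** *If the noninferior set of a regular convex problem in $E^n$ is a polygonal tree, then each endpoint of the tree is the only minimizer on $L$ of some criterion.*

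**Proof.** Suppose that this fails for the endpoint $a$. Then each set $L\cap\{f^i\le f^i(a)\}$ contains $a$ and another point. Being connected, by lemma (4), it contains an initial piece of the edge at $a$. A point $b\ne a$ common to these $p$ pieces satisfies $f(b)\le f(a)$. Hence $f(b)=f(a)$, which contradicts regularity. Q.E.D.

**24. Theorem.** *Let $K\subset E^2$ be a uniformly accessible polygonal tree with $m$ endpoints. The least number of criteria in a regular convex problem with noninferior set $K$ is $m$.*

**Proof.** By lemma (23), at least $m$ criteria are needed. Conversely, take the $m$ criteria (16) with $\sigma=\{a\}$, where $a$ runs through the endpoints. The proof of theorem (15) shows that $L\subset K$. Moreover, $L$ is connected and contains every endpoint. Hence $L=K$. Q.E.D.

A union of $m\ge3$ segments issuing from one point, with equal angles between neighbors, is uniformly accessible. Thus no fixed number of criteria suffices in parts (iii) and (iv) of theorem (15).

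For arcs there is a characterization in every dimension. If $K$ is an oriented simple polygonal arc and $x\in K$, let $K_x^-$ and $K_x^+$ be the closed subarcs which end and begin at $x$, respectively.

**25. Theorem.** *For a simple polygonal arc $K\subset E^n$, the following are equivalent.*

(i) *$K$ is the noninferior set of a convex problem with strictly convex criteria.*

(ii) *$\operatorname{co}K_x^-\cap\operatorname{co}K_x^+=\{x\}$ for every $x\in K$.*

(iii) *$K$ is the noninferior set of a problem with $A=E^n$ and two strongly convex criteria.*

**Proof.** Assume (i). By lemmas (23) and (4)(i), we may number the criteria so that the initial point of $K$ minimizes $f^1$ on $A$ and the final point minimizes $f^2$. By lemma (4)(ii), $f^1$ is nondecreasing and $f^2$ is nonincreasing along $K$.

Let $L'$ be the noninferior set of the pair $(f^1,f^2)$ on $A$. If $x\in L'$, no other point of $A$ is as good as $x$ in both criteria, since the midpoint of the two would be better. Hence $L'\subset K$. As $L'$ is connected and contains both ends of $K$, we have $L'=K$. A point of $\operatorname{co}K_x^-\cap\operatorname{co}K_x^+$ is, by convexity, as good as $x$ in both criteria, and so it equals $x$. This proves (ii).

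Assume (ii), and let $x\in K$. We claim that there is a vector $\nu$ such that $\langle\nu,v-x\rangle$ is negative for every vertex $v$ strictly before $x$ and positive for every vertex strictly after $x$. Otherwise, by lemma (65) of [2] (Gordan's alternative), there are nonnegative coefficients, not all zero, with
$$\sum_{v\text{ before }x}\alpha_v(v-x)=\sum_{v\text{ after }x}\alpha_v(v-x).$$
If the common value $w$ is not zero, then $x+tw$ lies in both hulls for small $t>0$, contrary to (ii). If $w=0$, then $x$ is a convex combination of the vertices on one side of it, and (ii) fails at a nearby point on that side. This proves the claim.

The same $\nu$ serves for all points of $K$ near $x$. We can therefore subdivide $K$ by successive points $v_0,\dots,v_m$, including all its vertices, so that a single vector serves at all points of each segment $[v_{j-1},v_j]$. After normalization we obtain affine functions $\ell_j$ with

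**26.** $\quad\ell_j(v_{j-1})=0,\quad\ell_j(v_j)=1,\quad\ell_j(v_i)<0\ \ (i<j-1),\quad\ell_j(v_i)>1\ \ (i>j).$

Let $r_j$ be $\eta$ times the distance to the line through $v_{j-1}$ and $v_j$. Choose $\eta>0$ so small that (26) remains true for $\ell_j\pm r_j$. Put $c_0=0$, $c_j=N+N^2+\dots+N^j$, and

**27.** $\displaystyle\quad g^1(z)=\max\Big\{|z-v_0|,\ \max_{1\le j\le m}\big[c_{j-1}+N^j(\ell_j(z)+r_j(z))\big]\Big\}.$

For large $N$, every entry of this maximum is at most $c_i$ at $v_i$. Indeed, the $j$th bracket is negative there if $i<j-1$, equals $c_i$ if $i=j-1$ or $i=j$, and is $O(N^j)$ if $i>j$. By convexity, the $j$th bracket attains the maximum on all of $[v_{j-1},v_j]$. At each point of this segment, the subgradients of $g^1$ therefore include all vectors $N^j(\nabla\ell_j+w)$ with $w$ orthogonal to the segment and $|w|\le\eta$.

Define $g^2$ in the same way for the reversed arc, using the functions $1-\ell_j$, and put $f^i=g^i+\delta|z|^2$. Since $\nabla\ell_j$ is not orthogonal to the segment, for small $\delta>0$ the following holds at every $x\in[v_{j-1},v_j]$: a positive multiple of $\nabla\ell_j$ is a subgradient of $f^1$, and a negative multiple is a subgradient of $f^2$. Hence $x$ minimizes a positively weighted sum, and $K\subset L$.

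For small $\delta$, the point $v_0$ minimizes $f^1$ and $v_m$ minimizes $f^2$. If $z\in L$, then $f^1(v_0)\le f^1(z)\le f^1(v_m)$, so $f^1(z)=f^1(x)$ for some $x\in K$. Both points being noninferior, $f^2(z)=f^2(x)$, and regularity gives $z=x$. This proves (iii), which clearly implies (i). Q.E.D.

**28. Remark.** Theorem (15) does not carry over to $E^3$. Place the arc of example (19), with $\tau=0$, in a plane of $E^3$. Every point outside the arc is then the vertex of a circular cone of half-angle $\pi/4$ which misses it. If the arc were the noninferior set of a convex problem in $E^3$, then by lemma (4)(i) it would also be the noninferior set of the restriction of that problem to the plane. We have seen that this is impossible.

## CONCLUSION

For a single convex criterion, the possible solution sets are the closed convex sets. We have found the corresponding class for vector-valued criteria in the plane: exactly for polyhedra and smooth discs, and up to approximation from outside for arbitrary compact sets.

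The comparison can be put in terms of the angle under which a set is seen. A compact connected plane set is convex precisely when it subtends less than $\pi$ at every outside point. It can be approximated from outside by noninferior sets precisely when it subtends less than $2\pi$ at every outside point. A connected polyhedron is itself a noninferior set precisely when these angles are bounded away from $2\pi$.

We have not determined the least number of criteria for a general polygon. In dimensions greater than two, our characterization covers only polygonal arcs under strictly convex criteria.

## APPENDIX

**A1. Lemma.** *Let $K\subset E^2$ be a connected polyhedron, let $\sigma\subset K$ be a cell, and let $\epsilon>0$. Then there exist sets $S_j$ and functions $h_j$ as described in the proof of theorem (11), with the properties* (a) *and* (b).

**Proof.** Choose a polygonal path in $K$ which starts in $\sigma$ and visits every vertex of $\operatorname{co}K$. We shall divide it into finitely many segments, and let $S_j$ be the union of $\sigma$ and the first $j$ of them. It suffices to treat one segment of the original path.

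Let $C$ be the convex hull obtained so far. The initial part of the segment which lies in $C$ forms one step, with $h_j=0$. If something remains, choose orthonormal coordinates $(\xi,\zeta)$ in which the remainder consists of the points $v(t)=(t,0)$, $0\le t\le T$. Then $v(0)$ is the rightmost point of $C$ on the axis. Put $C(t)=\operatorname{co}(C\cup\{v(t)\})$. Its rightmost point on the axis is $v(t)$.

Suppose that $C$ has points above the axis. Let $s(t)$ be the maximum of $(\xi-t)/\zeta$ over those vertices of $C\cap\{\zeta\ge0\}$ which have $\zeta>0$, and let

**A2.** $\qquad\ell_t^+(\xi,\zeta)=\xi-t-s(t)\zeta .$

This function vanishes at $v(t)$ and at a maximizing vertex $b$. It is nonpositive on the upper part of $C(t)$, since it is so at the vertices of that part. It is also nonpositive on the lower part. For if it were positive at a point there, the segment from that point to $b$ would cross the axis to the right of $v(t)$.

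If $C$ has points below the axis, define $\ell_t^-$ symmetrically.

The function $s$ is a maximum of finitely many affine functions of $t$. We can therefore divide $[0,T]$ into finitely many closed intervals, on each of which a single vertex $b$ is maximizing, and likewise below the axis. Since these vertices are off the axis, a further subdivision ensures that each interval subtends an angle of at most $\epsilon/2$ at its maximizing vertices. Each interval $[t_1,t_2]$ so obtained forms one step. For this step put $u=v(t_1)$, $v=v(t_2)$, and

**A3.** $\qquad h_j=\max\{0,\ \ell_{t_1}^+,\ \ell_{t_1}^-\},$

omitting whichever of $\ell^\pm_{t_1}$ is undefined. If both are undefined, put $h_j=\max\{0,\xi-t_1\}$. In every case $h_j$ vanishes on $C(t_1)$ and is positive on $[u,v]\setminus\{u\}$.

Let $w\in C(t_2)\setminus C(t_1)$ lie above the axis. It lies on a segment from $v$ to a point $w'\in C$ above the axis. Since $\ell_{t_1}^+(v)>0\ge\ell_{t_1}^+(w')$, this segment contains a point $w''$ with $\ell_{t_1}^+(w'')=0$. The point $w''$ lies on the line $ub$, has $\zeta\ge0$, and satisfies $\ell_{t_2}^+(w'')\le0$. Along that line $\ell_{t_2}^+$ is negative at $u$ and zero at $b$. Hence $w''\in[u,b]$.

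It follows that $[w'',w']\subset C(t_1)$, so $w$ lies between $v$ and $w''$ and differs from $w''$. Thus $w$ belongs to the triangle $uvb$, and $h_j(w)\ge\ell_{t_1}^+(w)>0$.

Finally, $\ell_{t_1}^+$ attains the maximum in (A3) at each of $u$, $v$ and $b$, and hence on the whole triangle. By (A2), its gradient has length at least $1$. The same argument applies below the axis, and properties (a) and (b) follow. Q.E.D.
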